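# On the maximum likelihood degree of multivariate linear mixed models with two variance components

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear mixed models with two variance components and a scalar response, Grządziel bounded the ML degree by $2d+d_0-4$ and the REML degree by $2d-3$. Here $d_0$ and $d$ count the distinct eigenvalues of the covariance kernel before and after the fixed effects are removed. We determine how far these bounds extend to $r$ correlated traits, counting isolated critical points of the profile likelihood. We give an explicit polynomial upper bound of degree $r$. For fixed $r$, it is asymptotically attained by all models with $d\ge 2r$ whose $d$ eigenvalues have multiplicities at least $r$. For two traits and multiplicities at least two we find both degrees exactly; the REML degree is $10d^2-36d+33$. For arbitrary multiplicities, $r\ge2$ and $d\ge 3r^2+r$, the REML degree is $d^r(\pi/2)^{r^2+O(r\log r)}$.

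## 1. Introduction

The maximum likelihood (ML) degree of a model counts the complex solutions of its likelihood equations for generic data [4, 9]. A method that maximizes the likelihood by listing all these solutions has to produce that many points.

Gross, Drton and Petrović [8] found the ML degree and the restricted maximum likelihood (REML) degree of the one-way random effects model. With $q$ groups, the largest values are $3q-3$ and $2q-3$. Grządziel [7] obtained the bounds $2d+d_0-4$ and $2d-3$ for the general model with two variance components, and suggested that the algebraic approach may therefore be efficient for such models. ML degrees have also been studied for generic linear covariance models [5, 12] and for covariance matrices that are a single Kronecker product [6].

Models with two variance components are often fitted to $r$ traits jointly, particularly in genetics [13, 16]. The covariance matrix is then a sum of two Kronecker products, which the results above do not cover. The balanced one-way layout has an explicit solution for every $r$ [1]. We know of no earlier result on the degrees of unbalanced multivariate models.

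Let $D$ be the ML degree for one trait. For fixed $r$, Bézout's theorem in the $r(r+1)$ covariance parameters gives only a bound of order $D^{r(r+1)}$. We prove the following, where $\nu_1,\dots,\nu_d$ are the multiplicities of the $d$ eigenvalues.

* The ML degree is at most an explicit form $\Phi_r(d-1,D)$ of degree $r$ (Theorem 3.1).
* If $d\ge2r$ and all $\nu_i\ge r$, the ML degree is at least $\Phi_r(d-1,D)-C_rD^{r-1}$ (Theorem 3.2). Thus the leading term of the bound cannot be improved.
* For arbitrary $\nu_i$ and $d\ge 3r^2+r$, the ML degree lies between $(\pi/2)^{r^2}(d/(14r^2))^r$ and $(\pi/2)^{r^2}(9D)^r$ (Corollary 3.1).
* If $r=2$ and all $\nu_i\ge2$, the ML degree equals $D^2+2(d-2)(D+d-3)$ (Theorem 3.4).

The same statements hold for the REML degree with $D=2d-3$.

The proofs start from the simultaneous diagonalization of the two components, which is standard in computation [13, 16]. The resulting equations contain the joint congruence equations of signal processing [15]. We count solutions on a compactification of $GL_r$, using Kazarnovskii's method [10] in the Gelfand–Tsetlin form due to Okounkov [14]. Brandt et al. [3] applied Kazarnovskii's formula to the orthogonal groups, and our constant $N_r$ is the product of their determinants for $SO(r)$ and $SO(r+1)$.

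Section 2 describes the model and its likelihood equations. Sections 3 and 4 treat the ML degree and the REML degree, Section 5 the one-way layout, and Section 6 the questions left open.

We write $A'$ for the transpose of $A$ (without conjugation), $|A|$ for its determinant and $I_n$ for the identity matrix. A dot denotes the derivative of a function of one variable. A solution of a square system is *simple* if the Jacobian there is invertible. *Generic* means outside a proper algebraic subset.

## 2. Multivariate model with two variance components

Let $Y$ be a normally distributed $n\times r$ matrix with
$$
\mathbb E(Y)=X\beta,\qquad \operatorname{Cov}(\operatorname{vec}Y)=\Sigma_1\otimes V+\Sigma_2\otimes I_n. \tag{2.1}
$$
The known matrix $X$ is $n\times p$ of rank $p$, where $0\le p<n$. The known matrix $V$ is non-negative definite, non-zero and singular. The parameters are $\beta$ and the symmetric $r\times r$ matrices $\Sigma_1\succeq0$ and $\Sigma_2\succ0$.

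Let the rows of $B$ be an orthonormal basis of the orthogonal complement of the columns of $X$. As in [7], we use the following spectral data.

* $\alpha_1>\dots>\alpha_{d_0}=0$ are the distinct eigenvalues of $V$, with multiplicities $s_j$.
* $m_1>\dots>m_d$ are the distinct eigenvalues of $BVB'$, with multiplicities $\nu_i$ and spectral projectors $E_i$.

We assume throughout that $m_d=0$ and $d\ge2$. Let $\bar d$ be the number of distinct values among the $m_i$ and $\alpha_j$ together, and put
$$
a=d-1,\qquad D=d+\bar d-3.
$$
Then $a\le 2d-3\le D\le 2d+d_0-4$. The last inequality is an equality exactly when $V$ and $BVB'$ have no common positive eigenvalue.

Put $S_i=(BY)'E_iBY$. Eliminating $\beta$ by generalized least squares leaves, up to a constant, the doubled profile log-likelihood
$$
l=-\sum_{j=1}^{d_0}s_j\log|\alpha_j\Sigma_1+\Sigma_2|-\sum_{i=1}^d\operatorname{tr}\,S_i(m_i\Sigma_1+\Sigma_2)^{-1}. \tag{2.2}
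$$
Let $\Omega$ be the set of pairs of complex symmetric matrices for which all $\alpha_j\Sigma_1+\Sigma_2$ and $m_i\Sigma_1+\Sigma_2$ are invertible. The *ML degree* $\delta_r$ is the number of isolated critical points of $l$ in $\Omega$ for generic $Y$. This number is the same for generic real and generic complex $Y$.

We will use one standard fact several times.

**Lemma 2.1.** *Consider a square algebraic system, or a section of a vector bundle of rank $\dim\mathcal M$, on a smooth irreducible variety $\mathcal M$. Suppose that it depends affinely on data from a vector space $\mathcal D$, with surjective linear part at each point of $\mathcal M$. Let $\mathcal Z\subset\mathcal M\times\mathcal D$ be the set of solutions.*

*(a) $\mathcal Z$ is irreducible. Over a dense Zariski open subset of $\mathcal D$ it is a finite unramified covering, possibly empty, which consists of simple solutions and avoids any prescribed proper closed subset of $\mathcal Z$.*

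*(b) For arbitrary data, the number of isolated solutions is at most the number of sheets.*

*Proof.* $\mathcal Z$ is an affine bundle over $\mathcal M$. It is therefore smooth and irreducible of dimension $\dim\mathcal D$, and no proper closed subset of it dominates $\mathcal D$. Generic finiteness and generic smoothness give (a). Isolated zeros of a square holomorphic system persist under small perturbations, which gives (b). ∎

With $K_i=(m_i\Sigma_1+\Sigma_2)^{-1}$, the part of the gradient of $l$ that is linear in $(S_i)$ is
$$
\Big(\sum_i m_iK_iS_iK_i,\ \sum_i K_iS_iK_i\Big).
$$
This map is surjective because $d\ge2$. Hence generic complex symmetric $S_1,\dots,S_d$ give a finite number $\delta_r^*$ of critical points, all simple. If all $\nu_i\ge r$, the map $Y\mapsto(S_i)$ is dominant. Therefore
$$
\delta_r\le\delta_r^*,\qquad\text{with equality if all }\nu_i\ge r. \tag{2.3}
$$

By Lemma 2.1, for generic $(S_i)$ every critical point lies in the set $\Omega_0\subset\Omega$ where $\Sigma_1$ is invertible and $\Sigma_1^{-1}\Sigma_2$ has distinct eigenvalues $\tau_1,\dots,\tau_r$. To rewrite the equations there, define
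$$
\Pi(\tau)=\prod_{i=1}^d(m_i+\tau),\qquad F(\tau)=\Pi(\tau)\sum_{i=1}^d\frac{S_i}{m_i+\tau},
$$
$$
\frac{P(\tau)}{Q(\tau)}=\sum_{i=1}^d\frac1{m_i+\tau}-\frac1n\sum_{j=1}^{d_0}\frac{s_j}{\alpha_j+\tau},\qquad \mathcal Lf=Q\dot f-Pf,
$$
where $P$ and $Q$ are coprime and $Q$ is monic. The map $(S_i)\mapsto F$ is an isomorphism onto the space $\mathcal F$ of symmetric matrix polynomials of degree at most $a$.

Since $0<s_j<n$, no pole cancels, so $\deg Q=\bar d$. The leading term of $P$ is $a\tau^{\bar d-1}$. Consequently $\deg\mathcal Lf\le D$ whenever $\deg f\le a$. We will also regard $f$ and $\mathcal Lf$ as binary forms of degrees $a$ and $D$. In the chart $\zeta=1/\tau$, with $\tilde f=\zeta^af$, we have
$$
\zeta^D\mathcal Lf=-\zeta^{\bar d}Q\,\frac{d\tilde f}{d\zeta}+\zeta^{\bar d-1}(aQ-\tau P)\tilde f. \tag{2.4}
$$
Both coefficients are polynomials in $\zeta$, and the first does not vanish at $0$. So $\mathcal L$ has the same form at $\infty$ as at a finite point where $Q\ne0$.

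**Proposition 2.1.** *Let $w_k$ and $u_k$ denote the columns of $W\in GL_r$ and of $U=(W')^{-1}$. Each critical point of $l$ in $\Omega_0$ corresponds to exactly $2^rr!$ solutions, with distinct $\tau_1,\dots,\tau_r$, of*
$$
F(\tau_k)w_k=u_k,\qquad w_k'\,\mathcal LF(\tau_k)\,w_k=0\qquad(k=1,\dots,r). \tag{2.5}
$$
*All solutions with distinct $\tau_k$ arise in this way, and the correspondence preserves simplicity.*

*Proof.* The eigenvectors $w_k$ of $\Sigma_1^{-1}\Sigma_2$ form a $\Sigma_1$-orthogonal basis. We can therefore normalize them by $w_k'\Sigma_1w_k=1/(n\Pi(\tau_k))$, which determines them up to order and signs. The pairs $(W,\tau)$ with distinct $\tau_k$ and $Q(\tau_k)\ne0$ thus form an unramified covering of $\Omega_0$ with $2^rr!$ sheets. On it,
$$
(\mu\Sigma_1+\Sigma_2)^{-1}=n\sum_k\frac{\Pi(\tau_k)}{\mu+\tau_k}w_kw_k',
$$
and $l/n$ equals a constant plus
$$
2\log|W|+\sum_k\Big(\log\Pi(\tau_k)-\frac1n\sum_js_j\log(\alpha_j+\tau_k)-w_k'F(\tau_k)w_k\Big).
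$$
The critical equations are $F(\tau_k)w_k=u_k$ and $w_k'\dot F(\tau_k)w_k=P(\tau_k)/Q(\tau_k)$. Since $w_k'u_k=1$, an invertible linear combination turns them into (2.5). Finally, (2.5) forces $Q(\tau_k)\ne0$, because otherwise it would give $P(\tau_k)=0$ as well. ∎

## 3. The ML degree of the model

Let $N_r$ be the determinant of the $r\times r$ matrix whose $(i,j)$ entry, for $0\le i,j<r$, is $\binom{i+j}{i}$ if $i+j$ is even and $0$ otherwise. The first values are $1,2,10,120,3576$.

Let $H$ be a random complex Hermitian $r\times r$ matrix with density proportional to $\exp(-\|\lambda\|_1)$, where $\lambda$ is its vector of eigenvalues. Define
$$
\Phi_r(a,D)=\frac{N_r}{r!}\,\mathbb E\prod_{k=1}^r\big(D+(r-1)a+aH_{kk}\big). \tag{3.1}
$$
This is a form of degree $r$ in $(a,D)$. The odd moments of $H$ vanish, and unitary invariance gives
$$
r(r^2-1)\,\mathbb EH_{11}H_{22}=r\,\mathbb E(\operatorname{tr}H)^2-\mathbb E\operatorname{tr}H^2.
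$$
Integration over the eigenvalues yields $\mathbb EH_{11}H_{22}=1$ for $r=2$ and $4/5$ for $r=3$. Thus
$$
\Phi_1=D,\qquad \Phi_2=(D+a)^2+a^2,\qquad \Phi_3=\tfrac53(D+2a)^3+4a^2(D+2a).
$$

### 3.1. The upper bound

Let $\mathcal G$ be the closure of $\{(1:W:U):W'U=I_r\}$ in the projective space with coordinates $(x:W:U)$. It is invariant under the scalings $(w_k,u_k)\mapsto(c^{-1}w_k,cu_k)$.

We use these scalings to form a bundle $\mathcal X$ over $(\mathbb P^1)^r$ with fibre $\mathcal G$. Let $z_k\in\mathbb C^2\setminus\{0\}$ be homogeneous coordinates on the $k$th line. Take the product of the punctured affine cone over $\mathcal G$ with $(\mathbb C^2\setminus\{0\})^r$, and divide by the action of $(\mathbb C^*)^{r+1}$ with weights
$$
\deg x=h,\qquad \deg w_k=h-at_k,\qquad \deg u_k=h+at_k,\qquad \deg z_k=t_k.
$$
The quotient $\mathcal X$ is projective of dimension $r^2+r$. We also write $h$ and $t_k$ for the corresponding Cartier divisor classes, so that $t_k^2=0$.

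**Lemma 3.1.**

*(a) $\deg\mathcal G=2^rN_r$.*

*(b) On $\mathcal X$, for every integer $c$,*
$$
h^{r^2}\prod_k(h+ct_k)=2^rN_r\,\mathbb E\prod_k(c+aH_{kk}).
$$

*(c) $2^{-r}(\pi/2)^{r^2}\le N_r\le(\pi/2)^{r^2}$.*

*Proof.* (a) The degree $\ell$ part of the homogeneous coordinate ring of $\mathcal G$ consists of the functions on $GL_r$ that are polynomials of degree at most $\ell$ in $W$ and $U$. These are the matrix coefficients of tensor products of at most $\ell$ factors, each of which is $\mathbb C^r$ or its dual. By the Peter–Weyl theorem this space is
$$
\bigoplus_{\|\lambda\|_1\le\ell}V_\lambda^*\otimes V_\lambda,
$$
where $V_\lambda$ is irreducible with highest weight $\lambda_1\ge\dots\ge\lambda_r$.

The space therefore has a basis indexed by pairs of integer Gelfand–Tsetlin patterns with a common top row $\lambda$. Under scaling of the columns of $W$, a basis element has weight $\mu$, where $\mu_1+\dots+\mu_k$ is the sum of the row of length $k$ in the second pattern.

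Let $\mathcal C\subset\mathbb R^{r^2}$ be the cone of real pairs of patterns, and let $\mathcal C_1$ be its part with $\|\lambda\|_1\le1$. The basis is indexed by the lattice points of $\ell\mathcal C_1$. For $f$ homogeneous of degree $j$,
$$
(r^2+j)!\int_{\mathcal C_1}f=\int_{\mathcal C}f\,e^{-\|\lambda\|_1}. \tag{3.2}
$$
The patterns with top row $\lambda$ fill a polytope of volume $\prod_{i<j}(\lambda_i-\lambda_j)/\prod_{j<r}j!$. Hence
$$
\deg\mathcal G=\int_{\mathcal C}e^{-\|\lambda\|_1}=\frac1{r!\prod_{j<r}j!^2}\int_{\mathbb R^r}\prod_{i<j}(\lambda_i-\lambda_j)^2\,e^{-\|\lambda\|_1}\,d\lambda. \tag{3.3}
$$
By Andréief's identity, this is the determinant with entries $\int y^{i+j}e^{-|y|}dy/(i!\,j!)$, which equals $2^rN_r$.

(b) For large $\ell$, the direct image of $\mathcal O(\ell h)$ on $(\mathbb P^1)^r$ is the sum of the line bundles $\mathcal O(a\sum_k\mu_kt_k)$ over the basis above, and the higher direct images vanish. For integers $y_k$, the Euler characteristic of $\mathcal O(\ell(h+\sum y_kt_k))$ is therefore the sum of $\prod_k(\ell y_k+a\mu_k+1)$ over the lattice points of $\ell\mathcal C_1$. Comparing leading terms in $\ell$ gives
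$$
\Big(h+\sum_ky_kt_k\Big)^{r^2+r}=(r^2+r)!\int_{\mathcal C_1}\prod_k(y_k+a\mu_k).
$$
Compare coefficients in $y$ and use (3.2). For each $j$-element set $J\subset\{1,\dots,r\}$ we get
$$
h^{r^2+j}\prod_{k\notin J}t_k=\int_{\mathcal C}e^{-\|\lambda\|_1}\prod_{k\in J}a\mu_k. \tag{3.4}
$$

Given the spectrum of a unitarily invariant Hermitian matrix, the eigenvalues of its leading principal submatrices form a uniformly distributed Gelfand–Tsetlin pattern [2]. The spectrum of $H$ has density proportional to the last integrand in (3.3). So, under the probability density $e^{-\|\lambda\|_1}/(2^rN_r)$ on $\mathcal C$, the vector $\mu$ has the law of $(H_{11},\dots,H_{rr})$. Multiplying (3.4) by $c^{r-j}$ and summing over $J$ proves (b).

(c) The monic orthogonal polynomials for the weight $\operatorname{sech}y$ are rescaled Meixner–Pollaczek polynomials, with squared norms $\pi(\pi/2)^{2j}j!^2$ [11, §9.7]. If each factor $e^{-|\lambda_i|}$ in (3.3) is replaced by $\operatorname{sech}\lambda_i$, the right side becomes
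$$
\prod_{j=0}^{r-1}\pi(\pi/2)^{2j}=2^r(\pi/2)^{r^2}.
$$
Now use $\frac12\operatorname{sech}y\le e^{-|y|}\le\operatorname{sech}y$. ∎

The system (2.5) degenerates when two of the $\tau_k$ coincide. We avoid this by giving each index $k$ its own polynomial $F_k\in\mathcal F$:
$$
F_k(\tau_k)w_k=u_k,\qquad w_k'\,\mathcal LF_k(\tau_k)\,w_k=0\qquad(k=1,\dots,r). \tag{3.5}
$$

**Proposition 3.1.**

*(a) For generic $(F_1,\dots,F_r)$, the system (3.5) has exactly $2^rr!\,\Phi_r(a,D)$ solutions in $GL_r\times\mathbb C^r$. They are simple and have distinct $\tau_k$.*

*(b) For generic symmetric $A_1,\dots,A_r$, the system $A_kw_k=u_k$, $k=1,\dots,r$, has exactly $2^rN_r$ solutions in $GL_r$, all simple.*

*Proof.* (a) We first allow $(x:W:U)\in\mathcal G$ and $\tau_k\in\mathbb P^1$, and show that this adds no solutions. When $\tau_k=\infty$ we use the chart (2.4), keeping the same notation.

Suppose $x\ne0$, and scale to $x=1$. As before, $Q(\tau_k)\ne0$. Since $a\ge1$, the value and the derivative of $F_k$ at $\tau_k$ can be prescribed freely, so Lemma 2.1 applies in each chart. For generic data these solutions are therefore simple, and their $\tau_k$ are distinct and finite.

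Suppose $x=0$. The identities $W'U=UW'=x^2I_r$ on $\mathcal G$ give $W'U=UW'=0$. Also $W\ne0$, since otherwise (3.5) would give $U=0$. Let $\mathcal W$ be the manifold of matrices with the same rank and the same zero columns as $W$. Freeze those $\tau_k$ that are roots of $Q$, and regard
$$
\psi=\sum_kw_k'F_k(\tau_k)w_k
$$
as a function of $W\in\mathcal W$ and of the remaining $\tau_k$. At our solution:

* Each term $w_k'F_k(\tau_k)w_k=w_k'u_k$ vanishes, so $\psi=0$.
* The second equation of (3.5) then gives $\partial\psi/\partial\tau_k=0$ for each $\tau_k$ that is not frozen.
* Every tangent vector to $\mathcal W$ has the form $AW+WC$, and the derivative of $\psi$ along it is $2\operatorname{tr}U'(AW+WC)=0$.

Thus the zero scheme of $\psi$ is singular. However, as the $F_k$ vary, the functions $\psi$ form a linear system without base points, because $W\ne0$. By Bertini's theorem its generic member has a smooth zero scheme. There are only finitely many choices of $\mathcal W$, charts and frozen values. So generic data give no solution with $x=0$.

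Now choose a map $\phi:\mathbb P^1\to\mathbb P^1$ of degree two whose branch values differ from all coordinates $\tau_k$ of the solutions, and substitute $\tau_k=\phi(z_k)$. The equations with index $k$ become $r$ sections of class $h+at_k$ and one section of class $2h+2(D-a)t_k$ on $\mathcal X$. Their common zeros are simple and lie in the smooth part $x\ne0$. There are $2^r$ of them over each solution of (3.5). The number of solutions is therefore
$$
\prod_k(h+at_k)^r\big(h+(D-a)t_k\big)=h^{r^2}\prod_k\big(h+(D+(r-1)a)t_k\big).
$$
By Lemma 3.1(b) this is $2^rr!\,\Phi_r(a,D)$.

(b) These are $r^2$ linear equations on $\mathcal G$. The same two arguments, without the variables $\tau_k$, show that all solutions have $x\ne0$ and are simple. Their number is $\deg\mathcal G$. ∎

We will also use the multihomogeneous Bézout inequality. It bounds the number of isolated solutions of a square system on $GL_r\times\mathbb C^r$ by the intersection number of its degree classes on the product $\mathcal G\times(\mathbb P^1)^r$.

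**Theorem 3.1.** *Every model (2.1) satisfies*
$$
\delta_r\le\Phi_r(a,D)\le(\pi/2)^{r^2}(9D)^r.
$$

*Proof.* Take $F_1=\dots=F_r=F$ with $F$ generic. By Proposition 2.1, the system (3.5) then has at least $2^rr!\,\delta_r^*$ simple solutions. Lemma 2.1(b), Proposition 3.1(a) and (2.3) give the first inequality.

For the second, apply the Bézout inequality to (3.5):
$$
2^rr!\,\Phi_r\le\prod_k(h+at_k)^r(2h+Dt_k)=2^rN_r(2ra+D)^r,
$$
where the product is now taken on $\mathcal G\times(\mathbb P^1)^r$. Use $a\le D$, $r!\ge(r/3)^r$ and Lemma 3.1(c). ∎

### 3.2. Lower bounds

When the $F_k$ are made equal, some solutions of (3.5) are lost. The next theorem shows that the loss is of lower order.

**Theorem 3.2.** *There are constants $C_r$, depending only on $r$ and with $C_1=0$, such that*
$$
\delta_r\ge\Phi_r(a,D)-C_rD^{r-1}
$$
*for every model (2.1) with $d\ge2r$ and all $\nu_i\ge r$.*

*Proof.* By (2.3), $\delta_r=\delta_r^*$. Fix a generic $F\in\mathcal F$. Over a neighbourhood of $F$, the solutions of (2.5) with distinct $\tau_k$ form a trivial covering with $2^rr!\,\delta_r$ sheets, and all of them are simple.

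Choose generic $G_1,\dots,G_r\in\mathcal F$ and put $F_k=F+\varepsilon G_k$. Proposition 3.1(a) applies for all but finitely many $\varepsilon$. Over these values of $\varepsilon$ the solutions of (3.5) form an unramified covering. Let $\Gamma$ be its smooth compactification, which may be disconnected. The function $\varepsilon$ has $2^rr!\,\Phi_r$ zeros on $\Gamma$, counted with multiplicity.

For $j\ne k$, the maps $\tau_j,\tau_k:\Gamma\to\mathbb P^1$ differ on every component. Let $\omega(\gamma)$ be the sum, over $j<k$, of the intersection multiplicities at $\gamma\in\Gamma$ of $(\tau_j,\tau_k)$ with the diagonal of $\mathbb P^1\times\mathbb P^1$. The diagonal has bidegree $(1,1)$, so
$$
\sum_{\gamma\in\Gamma}\omega(\gamma)=(r-1)\sum_k\deg\tau_k.
$$

To bound $\deg\tau_k$, fix a generic value of $\tau_k$. Its preimages are isolated solutions of (3.5) in the unknowns $W$, $\varepsilon$ and $\tau_j$, $j\ne k$. Each equation has degree at most $2$ in $(W,U)$, at most $1$ in $\varepsilon$, and at most $D$ in each of these $r-1$ variables $\tau_j$. The Bézout inequality gives $\deg\tau_k\le c_rD^{r-1}$, with $c_r$ depending only on $r$. Hence
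$$
\sum_\gamma\omega(\gamma)\le r(r-1)c_rD^{r-1}. \tag{3.6}
$$

Consider a zero $\gamma$ of $\varepsilon$ with
$$
\operatorname{ord}_\gamma\varepsilon>4\omega(\gamma). \tag{3.7}
$$
We show that the solution is not lost at $\gamma$. Choose an affine coordinate on $\mathbb P^1$ in which all $\tau_k(\gamma)$ are finite, and let $\xi_k$ be the coordinate of $\tau_k$. Regard the elements of $\mathcal F$ as binary forms and dehomogenize them in this coordinate.

On a punctured disc around $\gamma$, let $G$ be the Hermite interpolant of degree at most $2r-1$ such that $G-G_k$ vanishes to second order at $\xi_k$ for every $k$. Since $2r-1\le a$, we have $G\in\mathcal F$. The determinant of this interpolation problem is $\pm\prod_{j<k}(\xi_j-\xi_k)^4$. By Cramer's rule, the coefficients of $G$ have poles of order at most $4\omega(\gamma)$ at $\gamma$. Thus (3.7) gives $\varepsilon G\to0$.

The equations with index $k$ involve only the value and the derivative of $F_k$ at $\tau_k$. So on the punctured disc, $(W,\tau)$ solves (2.5) for the single polynomial $F+\varepsilon G$, and its $\tau_k$ are distinct. As $F+\varepsilon G\to F$, this solution stays on one sheet of the trivial covering. It therefore converges to one of the $2^rr!\,\delta_r$ simple solutions for $F$.

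Near such a solution, the implicit function theorem shows that the solutions of (3.5) form a single graph over $\varepsilon$. Hence $\operatorname{ord}_\gamma\varepsilon=1$, and different points $\gamma$ have different limits.

The zeros satisfying (3.7) thus contribute at most $2^rr!\,\delta_r$. Every other zero has order at most $4\omega(\gamma)$. By (3.6),
$$
2^rr!\,\Phi_r\le2^rr!\,\delta_r+4r(r-1)c_rD^{r-1}.\qquad∎
$$

**Remark 3.1.** For $r=1$, Theorems 3.1 and 3.2 give $\delta_1=D$. So the bound $2d+d_0-4$ of [7] exceeds the degree by the number of common positive eigenvalues of $V$ and $BVB'$. For the one-way layout with a common mean, the exact degree is due to [8].

**Remark 3.2.** Replacing $(X,V)$ by $(I_r\otimes X,\ I_r\otimes V)$ preserves $d$, $d_0$ and $D$, and makes all $\nu_i\ge r$. So for $d\ge 2r$, no bound in terms of these three numbers can improve on $\Phi_r$ by more than $C_rD^{r-1}$.

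In unbalanced designs many of the $\nu_i$ may equal one. The following construction allows this, and it is uniform in $r$. Put
$$
R=\sum_{i=1}^d\min(\nu_i,r)\ \ge d.
$$

**Theorem 3.3.** *If $b\ge r$ is an integer with $R\ge r(3b+1)$, then $\delta_r\ge N_r\binom br$.*

*Proof.* List $1,\dots,d$ in order, writing each $i$ exactly $\min(\nu_i,r)$ times, and deal the list cyclically into $r$ sets. After discarding surplus elements, we have sets $J_1,\dots,J_r$ of size $3b+1$ such that each $i$ lies in at most $\nu_i$ of them. For any vectors $v_{ij}\in\mathbb C^r$, some complex $Y$ therefore gives $S_i=\sum_{j:\,i\in J_j}v_{ij}v_{ij}'$. Then
$$
F=\sum_{j=1}^r\sum_{i\in J_j}\Pi_i\,v_{ij}v_{ij}',\qquad \Pi_i(\tau)=\frac{\Pi(\tau)}{m_i+\tau}.
$$

Fix distinct numbers $\theta_1,\dots,\theta_b$ that are not roots of $Q$. For a scalar or matrix polynomial $f$, let
$$
T(f)=\Big(f(\theta_\ell),\ \mathcal Lf(\theta_\ell),\ \tfrac{d}{d\tau}\mathcal Lf(\theta_\ell)\Big)_{\ell=1}^b.
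$$
Prescribing $T(f)$ is equivalent to prescribing $f,\dot f,\ddot f$ at every $\theta_\ell$. The span of the $\Pi_i$, $i\in J_j$, consists of all polynomials
$$
g(\tau)\prod_{i\notin J_j}(m_i+\tau),\qquad\deg g\le3b.
$$
By Hermite interpolation, $T$ maps this span onto $\mathbb C^{3b}$. The kernel contains the element with $g=\prod_\ell(\tau-\theta_\ell)^3$. All coordinates of this element in the basis $(\Pi_i)$ are non-zero, because $g(-m_i)\ne0$. Hence we can choose $f_j=\sum_{i\in J_j}c_{ij}^2\Pi_i$ with all $c_{ij}\ne0$ and $T(f_j)=(1,0,1)_{\ell}$.

Let $e_1,\dots,e_r$ be the standard basis. At $v_{ij}=c_{ij}e_j$ we have $T(F)=(I_r,0,I_r)_\ell$. The first-order variations of $F$ at this point are
$$
\sum_j\sum_{i\in J_j}c_{ij}\Pi_i\,(e_j\eta_{ij}'+\eta_{ij}e_j'),\qquad \eta_{ij}\in\mathbb C^r.
$$
Their images under $T$ fill the whole space of $3b$-tuples of symmetric matrices. So $(v_{ij})\mapsto T(F)$ is a submersion there. We can therefore arrange that
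$$
T(F)=(A_\ell,0,A_\ell)_\ell
$$
for any symmetric $A_1,\dots,A_b$ close to $I_r$. Choose them so that Proposition 3.1(b) applies to every $r$ of them.

For $\ell_1<\dots<\ell_r$, put $\tau_k=\theta_{\ell_k}$, and let $W$ be any of the $2^rN_r$ solutions of $A_{\ell_k}w_k=u_k$. Since $\mathcal LF(\tau_k)=0$, the pair $(W,\tau)$ solves (2.5). The differential of the second equation with index $k$ is
$$
w_k'A_{\ell_k}w_k\,d\tau_k=d\tau_k.
$$
The Jacobian is thus block triangular and invertible.

Different index sets give different spectra of $\Sigma_1^{-1}\Sigma_2$. After dividing by the signs of the columns of $W$, we obtain $N_r\binom br$ distinct simple critical points of $l$. They persist for all nearby complex $Y$, and these include generic ones. ∎

**Corollary 3.1.** *If $R\ge3r^2+r$, in particular if $d\ge3r^2+r$, then*
$$
\Big(\frac\pi2\Big)^{r^2}\Big(\frac d{14r^2}\Big)^r\le\delta_r\le\Big(\frac\pi2\Big)^{r^2}(9D)^r.
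$$

*Proof.* The largest admissible $b$ in Theorem 3.3 satisfies $d\le R<r(3b+4)\le7rb$. Use $\binom br\ge(b/r)^r$, Lemma 3.1(c) and Theorem 3.1. ∎

**Corollary 3.2.** *Fix $r$. Along any sequence of models with $d\ge2r$, all $\nu_i\ge r$ and $D\to\infty$, the degree $\delta_r$ has exact order $D^r$, and $\delta_r/\Phi_r(a,D)\to1$.*

*Proof.* By Theorems 3.1 and 3.2, it is enough to bound $\Phi_r/D^r$ away from zero for large $D$. The form $\Phi_r$ is homogeneous and $\Phi_r(0,1)>0$. This settles the case $a\le\eta D$ for some $\eta>0$ depending on $r$. If $a>\eta D$, use $\Phi_r\ge\delta_r$ and the lower bound of Corollary 3.1. ∎

### 3.3. Two traits

For $r=2$ the lost solutions can be counted exactly.

**Theorem 3.4.** *If $r=2$ and all $\nu_i\ge2$, then*
$$
\delta_2=D^2+2(d-2)(D+d-3).
$$

*Proof.* By (2.3) we may take $F\in\mathcal F$ generic. Put $f_{jk}=w_j'Fw_k$. On $(\mathbb P^1)^4$, with coordinates $([w_1],[w_2],\tau_1,\tau_2)$ and hyperplane classes $h_1,h_2,t_1,t_2$, consider the conditions:

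(i) the binary form $f_{12}$ vanishes on the divisor formed by $\tau_1$ and $\tau_2$;

(ii) $\mathcal Lf_{11}(\tau_1)=\mathcal Lf_{22}(\tau_2)=0$.

They define a section of a vector bundle of rank four. The restrictions of forms of degree $a$ to the divisor in (i) make up a bundle of rank two. Evaluation at $\tau_1$ presents it as an extension of line bundles with classes $at_1$ and $at_2-t_1-t_2$. So the top Chern number is
$$
\begin{aligned}
&(h_1+h_2+at_1)\big(h_1+h_2+(a-1)t_2-t_1\big)(2h_1+Dt_1)(2h_2+Dt_2)\\
&\qquad=2D^2+4(a-1)D+4a(a-1).
\end{aligned} \tag{3.8}
$$

*Zeros with $[w_1]\ne[w_2]$.* Here $f_{11},f_{12},f_{22}$ vary independently with $F$, so Lemma 2.1 applies. These zeros are simple, have distinct finite $\tau_k$, and satisfy $f_{kk}(\tau_k)\ne0$. After we scale $w_k$ so that $f_{kk}(\tau_k)=1$, conditions (i) and (ii) become (2.5). By Proposition 2.1 there are $2\delta_2$ such zeros.

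*Zeros with $[w_1]=[w_2]=[w]$.* The form $f=w'Fw$ vanishes at both $\tau_k$. By (ii), each $\tau_k$ is a multiple root of $f$ or a root of $Q$. If $\tau_1\ne\tau_2$, this confines $f$ to a cone of codimension at least two. For generic $F$, the one-parameter family $w'Fw$ avoids that cone.

These zeros are therefore exactly the points where $\tau_1=\tau_2=\tau_0$ is a multiple root of $w'Fw$. On $\mathbb P^1\times\mathbb P^1$ they are cut out by the two partial derivatives of the binary form $f$, each of bidegree $(2,a-1)$. By Lemma 2.1 there are $4(a-1)$ of them. By the same lemma, it suffices to find the multiplicity at a general triple $([w],\tau_0,F)$ of this kind, with $a\ge2$.

Choose a basis in which $w=e_1$. Write $w_k=(1,x_k)'$, and let $F_{jk}$ be the entries of $F$. We may assume that $\tau_0$ is finite, that it is a root of $F_{11}$ of order exactly two, and that $Q(\tau_0)F_{12}(\tau_0)\ne0$. We have
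$$
f_{12}=F_{11}+(x_1+x_2)F_{12}+x_1x_2F_{22}.
$$
Condition (i) linearizes to $x_1+x_2=0$ and $\tau_1+\tau_2=2\tau_0$. It therefore defines a smooth surface with local coordinates $x=x_1-x_2$ and $y=\tau_1-\tau_2$. On this surface $f_{12}=(\tau-\tau_1)(\tau-\tau_2)\varphi$, where $\varphi$ does not vanish near $\tau_0$. Also
$$
f_{11}=f_{12}+x(F_{12}+x_1F_{22}),\qquad f_{22}=f_{12}-x(F_{12}+x_2F_{22}).
$$
Up to units, (ii) now reads
$$
y+x\,\kappa(\tau_k,x_k)=0\quad(k=1,2),\qquad
\kappa(\tau,\xi)=\frac{\mathcal LF_{12}(\tau)+\xi\,\mathcal LF_{22}(\tau)}{Q(\tau)\varphi(\tau)}.
$$
Here $\varphi$ depends on the point of the surface, but is the same in both equations.

The first equation defines a smooth curve with parameter $x$. On that curve, the difference of the two equations is
$$
x^2(\kappa_\xi-\kappa\kappa_\tau)+O(x^3),
$$
with $\kappa$ and its partial derivatives evaluated at the base point. There $\kappa$ and $\kappa_\tau$ do not depend on $F_{22}$, while $\kappa_\xi$ is a non-zero linear function of $F_{22}$. So the multiplicity is $2$ in general.

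Subtracting $8(a-1)$ from (3.8) and dividing by two gives $\delta_2=D^2+2(a-1)(D+a-2)$. ∎

## 4. The REML degree of the model

The *REML degree* $\delta_r^{\rm RE}$ is the ML degree of the model for $BY$. That model has the form (2.1) with $p=0$ and with $BVB'$ in place of $V$. It has the same $m_i$ and $\nu_i$, while $\bar d=d$ and $D=2d-3$.

**Theorem 4.1.** *In the model (2.1):*

*(a) $\delta_r^{\rm RE}\le\Phi_r(d-1,2d-3)$.*

*(b) If all $\nu_i\ge r$, then for fixed $r$ and $d\to\infty$,*
$$
\delta_r^{\rm RE}=\Phi_r(1,2)\,d^r+O(d^{r-1}),\qquad \Phi_r(1,2)>0.
$$
*For $r=1,2,3$ the leading coefficients are $2$, $10$ and $368/3$.*

*(c) If $r=2$ and all $\nu_i\ge2$, then $\delta_2^{\rm RE}=10d^2-36d+33$.*

*(d) If $r\ge2$ and $R\ge3r^2+r$, then*
$$
\delta_r^{\rm RE}=d^r(\pi/2)^{r^2+O(r\log r)},
$$
*with an absolute implied constant.*

*Proof.* Put $D=2d-3$. Part (a) is Theorem 3.1. Part (b) follows from Theorems 3.1 and 3.2 and Corollary 3.2. Part (c) is Theorem 3.4, and (d) follows from Corollary 3.1. ∎

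**Remark 4.1.** Suppose $d=1000$. The REML degree for one trait is $1997$. For ten traits, Theorem 3.3 with $b=33$ and Lemma 3.1(c) give a degree of at least $N_{10}\binom{33}{10}>10^{24}$, whatever the multiplicities.

## 5. The multivariate one-way layout

Let $Z$ be the incidence matrix of $q\ge2$ groups of sizes $n_1,\dots,n_q$, and let $V=ZZ'$. Suppose that the columns of $X$ span the vector of ones $\mathbf 1_n$, and that the assumptions of Section 2 hold. For $r=1$, the ML degree is at most $3q-3$ and the REML degree is at most $2q-3$, as conjectured in [8] and proved in [7].

**Theorem 5.1.**

*(a) The ML and REML degrees for $r$ traits are at most $(\pi/2)^{r^2}(27q)^r$.*

*(b) Suppose that $X=\mathbf 1_n$, the group sizes are pairwise distinct, and $q\ge3r^2+r$. Then both degrees are at least $(\pi/2)^{r^2}\big(q/(14r^2)\big)^r$.*

*Proof.* (a) We have $\operatorname{rank}V=q$ and $\operatorname{rank}BZ\le q-1$. So $d_0\le q+1$ and $d\le q$, as in [7, Proposition 5.1]. Hence $D\le3q-3$ for both degrees, and Theorem 3.1 applies.

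(b) Put $v=(n_1,\dots,n_q)'$. The positive eigenvalues of $BVB'$ are those of
$$
Z'B'BZ=\operatorname{diag}(v)-vv'/n.
$$
This matrix has rank $q-1$. Its eigenvalues strictly interlace the distinct numbers $n_k$, so they are simple. Thus $d=q$, and Corollary 3.1 applies to both degrees. ∎

## 6. Conclusion

The linear bounds of [7] and [8] are specific to a single trait. For $r\ge2$ traits and $q\ge3r^2+r$ groups, the best possible bound for either degree in the one-way layout is $q^r(\pi/2)^{r^2+O(r\log r)}$. The number of isolated critical points therefore remains polynomial for a fixed number of traits, but listing them soon becomes impractical as $r$ grows. These are counts of complex solutions, and they do not imply that the likelihood has many local maxima.

Two questions remain open. We have not found the exact degrees for $r\ge3$. Nor have we found the leading coefficient when some $\nu_i$ are smaller than $r$.
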